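# Uniform convergence of the operator Sinkhorn iteration and the minimal indices of pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pencil $\lambda B-A$ can be balanced by orthonormalizing, in turn, the rows of $[A\;B]$ and the columns of $[A^T\,B^T]^T$. This is the operator Sinkhorn iteration, which is defined for every tuple of complex $m\times n$ matrices with no common left or right null vector. We prove that in exact arithmetic, whether or not the tuple can be balanced, every sorted eigenvalue of the column Gram matrix is within a factor $e^{\varepsilon}$ of the corresponding Harder–Narasimhan slope after $O(\varepsilon^{-2}\log(N/\delta)\log^5(N/\varepsilon))$ steps. Here $N=m+n$ and $\delta$ is the relative distance to a more degenerate tuple. For a regular pencil, $\delta$ is the relative distance to singularity. The bound is optimal up to a power of $\log(N/\varepsilon)$. For a pencil with no zero minimal index, the limit displays all the minimal indices. We also determine when the relaxed stopping criterion used in the diagonal scaling of pencils is met.

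## 1. Introduction

Balancing a tuple $\mathcal A=(A_1,\dots,A_t)$ of complex $m\times n$ matrices means finding invertible matrices $P$ and $Q$ such that the matrices $\widetilde A_i=P^{-1}A_iQ$ satisfy

$$\sum_i \widetilde A_i\widetilde A_i^*=I_m\quad\text{and}\quad \sum_i \widetilde A_i^*\widetilde A_i=\frac mn I_n. \tag{1.1}$$

For a regular pencil, $t=2$ and these are the optimality conditions of the norm minimization of Lemonnier and Van Dooren [15]. With diagonal $P$ and $Q$, one imposes only the diagonal entries of (1.1).

Dopico, Quintana and Van Dooren [6] identified the diagonal method of [15] with the Sinkhorn–Knopp algorithm and extended it to singular and rectangular pencils. Their work has two features that the usual convergence theory does not cover. They measure quality by the ratio of the largest to the smallest row or column sum, so that a single bad column matters. They also run the algorithm on pencils for which the balancing equations have no solution. In their experiments the number of steps hardly depends on the dimension, although on some singular pencils the algorithm never stops. We study both features for the full problem (1.1), of which the diagonal problem is a special case.

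Enforcing the two equations in (1.1) alternately gives the operator Sinkhorn iteration of Gurvits [11]. Its standard analysis [8, 11] concerns tuples that can be balanced approximately. It bounds a sum of squared errors, and so it needs a number of steps at least proportional to $n$ to control the error in the spectral norm. Faster convergence is known under a spectral gap assumption for the related gradient flow [14], and for dense nonnegative matrices [12].

For nonnegative matrices that cannot be scaled, the limit of the Sinkhorn–Knopp algorithm is described in [1, 10], and Hayashi, Hirai and Sakabe [13] bound the number of steps by a polynomial in $n$. See [16] for recent rates. The limit of the operator iteration on tuples that cannot be balanced was posed as a problem in [9]. The closest earlier work is that of Hirai and Sakabe [17], who identify the limit of *gradient descent* on such tuples and relate it to the Kronecker form. Franks, Soma and Goemans [7] use a modified iteration to find a subspace that obstructs (1.1).

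Our main result, Theorem 5.1, holds for every tuple with no common left or right null vector. Let $\mu_1^{(k)}\le\dots\le\mu_n^{(k)}$ be the eigenvalues of $\sum_i\widetilde A_i^*\widetilde A_i$ after $k$ steps in exact arithmetic. Let $s_1\le\dots\le s_n$ be the slopes of the tuple and $\delta$ its relative distance to a more degenerate tuple (Definition 2.2), and put $N=m+n$. Then

$$\max_i\Big|\log\frac{\mu_i^{(k)}}{s_i}\Big|\le\varepsilon\qquad\text{whenever}\qquad k\ge \frac{C}{\varepsilon^2}\,\log\frac N\delta\,\log^5\frac N\varepsilon ,$$

with an absolute constant $C$. No gap between the slopes is assumed. We know of no earlier bound for this iteration, valid for general tuples, that controls the spectral norm with a polylogarithmic dependence on the dimension, even when (1.1) is solvable. For a pencil, a right minimal index $p$ gives the slope $p/(p+1)$, a left minimal index $p$ gives $(p+1)/p$, and the regular part gives $1$.

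The proof uses one-sided versions of Gurvits's capacity. Capacities with order constraints also occur in [7]. We show that a suitable combination of them decreases at a rate that measures the error in a prescribed window of the spectrum, and that it is bounded by the error at the two ends of the window. Shrinking the window repeatedly, as in De Giorgi's method for elliptic equations [5], then reduces the error geometrically.

Section 2 collects the basic notions. Section 3 proves the descent inequality and a first convergence theorem, with rate $1/\varepsilon$. Section 4 bounds the balancing transformations, and Section 5 proves the main theorem. Section 6 treats pencils and diagonal scalings and gives the lower bound. Section 7 contains concluding remarks.

## 2. Preliminaries: Balancing pencils and tuples of matrices

For a tuple $\mathcal A$ we write

$$\Phi(X)=\sum_iA_iXA_i^*,\qquad \Phi^*(Z)=\sum_iA_i^*ZA_i,\qquad G(\mathcal A)=\Phi^*(I),\qquad H(\mathcal A)=\Phi(I).$$

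The tuple is *nondegenerate* if the column Gram matrix $G(\mathcal A)$ and the row Gram matrix $H(\mathcal A)$ are invertible. It is *row normalized* if $H(\mathcal A)=I$. Products and adjoints of tuples are taken termwise, and $\|\mathcal A\|_F^2=\sum_i\|A_i\|_F^2$. The positive part of a Hermitian matrix $M$ is $M_+$, its trace norm is $\|M\|_1$, and $\Pi_U$ is the orthogonal projector onto $U$. The letter $C$ and the symbol $O(\cdot)$ denote absolute constants.

**Algorithm 1** *(operator Sinkhorn iteration for a nondegenerate tuple)*

Initialize: $\mathcal A_0=P_0^{-1}\mathcal A$, where $P_0P_0^*=H(\mathcal A)$. For $k=0,1,\dots$:

1. Factor $G_k:=G(\mathcal A_k)=R_k^*R_k$ and put $\mathcal A_k'=\mathcal A_kR_k^{-1}$.
2. Factor $H_k:=H(\mathcal A_k')=S_kS_k^*$ and put $\mathcal A_{k+1}=S_k^{-1}\mathcal A_k'$.

Different factorizations give unitarily equivalent tuples. We take $P_0,R_k,S_k$ upper triangular. Then $\mathcal A_k=P_k^{-1}\mathcal AQ_k$ with upper triangular $P_k,Q_k$, and the matrices $X_k=Q_kQ_k^*$ and $Z_k=P_kP_k^*$ satisfy

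$$Z_k=\Phi(X_k),\qquad X_k=T^k(I),\qquad\text{where}\quad T(X):=\Phi^*\big(\Phi(X)^{-1}\big)^{-1}.$$

The map $T$ is homogeneous and preserves the semidefinite order. Hence it does not increase the Thompson distance $d(X,Y)=\min\{\rho:e^{-\rho}X\preceq Y\preceq e^\rho X\}$. The map of an equivalent tuple $P^{-1}\mathcal AQ$ is $Y\mapsto Q^{-1}T(QYQ^*)Q^{-*}$. The tuples $\mathcal A_k'^{\,*}$ are also successive iterates of Algorithm 1, with column Gram matrices $H_k$.

For $Y,W\succ0$, expanding in eigenvectors of $Y$ and $W$ and using $e^x\ge1+x$ gives

$$\operatorname{tr}W^{-1}\Phi(Y)\ge\|\mathcal A\|_F^2+\operatorname{tr}G(\mathcal A)\log Y-\operatorname{tr}H(\mathcal A)\log W. \tag{2.1}$$

For a row normalized tuple, the choice $W=\Phi(Y)$ yields

$$\log\det\Phi(Y)\ge\operatorname{tr}G(\mathcal A)\log Y. \tag{2.2}$$

We follow the spectrum of $G_k$ through the function $E_k(x):=\operatorname{tr}(xI-G_k)_+$ for $x>0$. The next lemma is an instance of the data processing inequality.

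**Lemma 2.1.** *We have $E_k(x)\ge\operatorname{tr}(xH_k-I)_+\ge E_{k+1}(x)$.*

*Proof.* A positive trace preserving map does not increase $\operatorname{tr}M_+$. The map $\Phi$ of $\mathcal A_k'$ is such a map, and it sends $xI-R_kR_k^*$ to $xH_k-I$. So is the map $\Phi^*$ of $\mathcal A_{k+1}$, which sends $xS_k^*S_k-I$ to $xI-G_{k+1}$. ∎

Also, $H_k$ and $G_{k+1}$ are images of $G_k^{-1}$ and $H_k^{-1}$, respectively, under positive unital maps. Since $\operatorname{tr}G_k=m$ and $\operatorname{tr}H_k=n$, all these Gram matrices have their spectra in $[1/N,N]$ for $k\ge1$.

**Definition 2.2.** For a subspace $U\subseteq\mathbb C^n$ let $\mathcal AU=\sum_iA_iU$. The *polygon* of a nondegenerate tuple is the greatest convex function $h$ on $[0,n]$ such that $h(\dim U)\le\dim\mathcal AU$ for all $U$. Its *slopes* are $s_i=h(i)-h(i-1)$. We put

$$\delta(\mathcal A)=\min\big\{\|\Pi_W\mathcal A\Pi_U\|_F:\ m-\dim W<h(\dim U)\big\}\big/\|\mathcal A\|_F. \tag{2.3}$$

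The tuple is *$\delta$-robust* if $\|\mathcal A\|_F\le1$ and the minimum in (2.3) is at least $\delta$.

This is the Harder–Narasimhan polygon of the tuple. It is invariant under equivalence, it satisfies $h(n)=m$, and its slopes lie in $[1/n,m]$. The number $\delta(\mathcal A)$ is positive by compactness. It is the relative distance from $\mathcal A$ to the tuples $\mathcal B$ with $\dim\mathcal BU<h(\dim U)$ for some $U$, which are the ones we call *more degenerate*.

**Lemma 2.3.** *Let $\mathcal A$ be $\delta$-robust.*

*(a) In suitable orthonormal bases, $\mathcal A$ is block upper triangular, with one diagonal block for each distinct slope, in increasing order. A slope $s$ of multiplicity $j$ has a block of size $sj\times j$.*

*(b) Every segment, that is, every principal subtuple spanned by consecutive diagonal blocks, is nondegenerate and $\delta$-robust, and has the slopes of its blocks.*

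*(c) The tuple $\mathcal A^*$ is $\delta$-robust, with the adjoint blocks in reverse order and reciprocal slopes. Moreover, $\delta^2I\preceq G(\mathcal A),H(\mathcal A)\preceq I$.*

*Proof.* See Appendix A. Part (a) is standard. ∎

**Lemma 2.4.** *Let $\mathcal B=\begin{bmatrix}*&\mathcal C\\0&\mathcal D\end{bmatrix}$ be row normalized, with leading block of size $m'\times n'$. For $x>0$,*

$$\max\big\{\|\mathcal C\|_F^2,\ \operatorname{tr}(xI-G(\mathcal D))_+\big\}\le\operatorname{tr}(xI-G(\mathcal B))_+-(xn'-m').$$

*Proof.* The leading block of $xI-G(\mathcal B)$ has trace $xn'-m'+\|\mathcal C\|_F^2$, which gives the first bound. Next, $G(\mathcal B)\succeq0\oplus G(\mathcal D)$ implies $\operatorname{tr}(G(\mathcal D)-xI)_+\le\operatorname{tr}(G(\mathcal B)-xI)_+$. Use $\operatorname{tr}(-M)_+=\operatorname{tr}M_+-\operatorname{tr}M$ on both sides, together with $\operatorname{tr}G(\mathcal B)-\operatorname{tr}G(\mathcal D)=m'$. ∎

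The maximum of $xn'-m'$ over the vertices $(n',m')$ of the polygon is $\sum_i(x-s_i)_+$. By Lemmas 2.1 and 2.4,

$$\Delta_k(x):=E_k(x)-\sum_i(x-s_i)_+\quad\text{is nonnegative and nonincreasing in }k. \tag{2.4}$$

In particular, $\mu_1^{(k)}\le s_1$ and $\mu_n^{(k)}\ge s_n$.

## 3. One-sided potentials and a descent inequality

For a nondegenerate tuple $\mathcal B$ with map $\Phi$, and for $a>0$, define

$$w_a^{\pm}(\mathcal B)=\sup\big\{\log\det Y-a^{-1}\log\det\Phi(Y):\ Y\succ0,\ \pm\log Y\succeq0\big\}.$$

Both numbers are nonnegative if $H(\mathcal B)\preceq I$. We first bound $w_a^+$ using only the eigenvalues of $G(\mathcal B)$ that lie below $a$.

**Lemma 3.1.** *Let $\mathcal B$ be row normalized, with $p$ rows. Suppose that $0<a<a'$, that $I\preceq Y_0\preceq\kappa I$, and that $T(Y_0)\preceq Y_0/a'$. Then*

$$w_a^+(\mathcal B)\le\log\frac{\kappa p}{a'-a}\cdot\operatorname{tr}\big(I-G(\mathcal B)/a\big)_+ .$$

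*Proof.* The tuple $\Phi(Y_0)^{-1/2}\mathcal BY_0^{1/2}$ is row normalized, and its column Gram matrix is at least $a'I$. For $Y\succeq I$, apply (2.2) to this tuple and to $\kappa Y_0^{-1/2}YY_0^{-1/2}\succeq I$. We get $\log\det\Phi(Y)\ge a'\log\det Y-\text{const}$. Hence the supremum is attained at some $Y$.

The optimality conditions say that $M:=T(Y)^{-1}-aY^{-1}$ satisfies $M\succeq0$ and $MY=M$. Moreover,

$$M\preceq T(Y)^{-1}\preceq T(I)^{-1}=G(\mathcal B)\preceq pI.$$

Let $\theta$ be the largest eigenvalue of $Y_0^{-1}Y$, and let $z$ be a unit vector with $\xi:=Yz=\theta Y_0z$. From $Y\preceq\theta Y_0$ we get $T(Y)\preceq\theta Y_0/a'$. Therefore

$$a'z^*Yz\le\xi^*T(Y)^{-1}\xi=a\,z^*Yz+z^*Mz .$$

Since $z^*Yz\ge\theta$, it follows that $\theta\le p/(a'-a)$, and so $Y\preceq\kappa p(a'-a)^{-1}I$. Finally, (2.2) gives $w_a^+(\mathcal B)\le\operatorname{tr}(I-G(\mathcal B)/a)\log Y$. ∎

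Next we describe the effect of a half step. Let $g^+(x)=x$ for $x\ge1$ and $g^+(x)=1+\log x$ for $x\le1$. Define $g^-$ by exchanging the two ranges. Then $g^\pm(x)\le x$.

**Lemma 3.2.** *Let $\mathcal B$ be nondegenerate, with $p$ rows, and let $K=R^*R\succ0$. Then*

$$w_a^\pm(\mathcal B)\ge a^{-1}w_{1/a}^\mp\big((\mathcal BR^{-1})^*\big)+p/a-\operatorname{tr}g^\pm(K/a).$$

*For the upper signs we assume $K\succeq G(\mathcal B)$, and for the lower signs $K=G(\mathcal B)$.*

*Proof.* Take $Z\succ0$ with $\mp\log Z\succeq0$, and put $M=\Phi^*(Z)$. For every $Y\succ0$,

$$-\log\det\Phi(Y)\ge\log\det Z+p-\operatorname{tr}MY.$$

The maximum of $\log y-xy$ subject to $\pm\log y\ge0$ is $-g^\pm(x)$. Choosing $Y$ to commute with $M$, we obtain

$$w_a^\pm(\mathcal B)\ge a^{-1}\log\det Z+p/a-\operatorname{tr}g^\pm(M/a).$$

For the upper signs, $M\preceq K$ and $g^+-\log$ is nondecreasing. For the lower signs, $M\succeq K$ and $g^--\log$ is nonincreasing. In both cases, monotonicity of eigenvalues gives

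$$\operatorname{tr}g^\pm(M/a)\le\operatorname{tr}g^\pm(K/a)+\log\det(R^{-*}MR^{-1}).$$

Now take the supremum over $Z$. ∎

Suppose now that $\mathcal A$ is block upper triangular, with three nondegenerate diagonal blocks of sizes $m_c\times n_c$, $c=1,2,3$. Empty blocks are allowed and contribute zero. All the iterates have the same form. A superscript $(c)$ denotes a diagonal block of a tuple or of a triangular factor. We put

$$X_l^{(c)}=Q_l^{(c)}Q_l^{(c)*},\qquad Z_l^{(c)}=P_l^{(c)}P_l^{(c)*}. \tag{3.1}$$

For $0<a<b$ define

$$\Psi_l=w_a^-(\mathcal A_l^{(1)})+w_b^+(\mathcal A_l^{(3)})\ge0,\qquad \Theta_l=b^{-1}\log\det(b^lZ_l^{(2)})-\log\det(b^lX_l^{(2)}).$$

**Proposition 3.3.** *For every $l\ge0$,*

$$\Psi_l+\Theta_l\ge\Psi_{l+1}+\Theta_{l+1}+\int_a^b\big(E_l(x)-xn_1+m_1\big)\frac{dx}{x^2}.$$

*Proof.* Let $K_c=R_l^{(c)*}R_l^{(c)}$ and $K_c'=S_l^{(c)}S_l^{(c)*}$. By triangularity and the normalizations,

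$$K_1=G(\mathcal A_l^{(1)}),\quad K_3\succeq G(\mathcal A_l^{(3)}),\quad K_1'\succeq H(\mathcal A_l'^{(1)}),\quad K_3'=H(\mathcal A_l'^{(3)}).$$

Put $v_1=a^{-1}w^+_{1/a}(\mathcal A_l'^{(1)*})$ and $v_3=b^{-1}w^-_{1/b}(\mathcal A_l'^{(3)*})$. Lemma 3.2 applies to both outer blocks in both half steps. It gives

$$\Psi_l\ge v_1+v_3+m_1/a+m_3/b-\operatorname{tr}g^-(K_1/a)-\operatorname{tr}g^+(K_3/b), \tag{3.2}$$

$$v_1\ge w_a^-(\mathcal A_{l+1}^{(1)})+n_1-\operatorname{tr}K_1',\qquad v_3\ge w_b^+(\mathcal A_{l+1}^{(3)})+n_3-\operatorname{tr}K_3'. \tag{3.3}$$

Let $\omega=\log(b/a)$ and

$$g(y)=\frac yb+\omega-\int_a^b(x-y)_+\frac{dx}{x^2}=\begin{cases}y/a,&y\le a,\\1+\log(y/a),&a\le y\le b,\\y/b+\omega,&y\ge b.\end{cases}$$

This function is convex in $\log y$. It dominates each of $g^-(y/a)$, $1+\log(y/a)$ and $g^+(y/b)+\omega$.

After multiplication by block diagonal unitary matrices, the singular values of the blocks $R_l^{(c)}$ become the eigenvalues of $R_l$. By Weyl's majorant theorem [2, Theorem II.3.6], their logarithms are majorized by those of the singular values of $R_l$. Hence

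$$\sum_c\operatorname{tr}g(K_c)\le\operatorname{tr}g(G_l)=m/b+\omega n-\int_a^bE_l(x)\frac{dx}{x^2}.$$

Substituting in (3.2), we obtain

$$\Psi_l\ge v_1+v_3+\int_a^b\big(E_l(x)-xn_1+m_1\big)\frac{dx}{x^2}+n_2-\frac{m_2}b+\log\det(K_2/b).$$

Next, $\sum_c\operatorname{tr}K'_c\le\operatorname{tr}H_l=n$. So (3.3) and the inequality $y\ge1+\log y$ give

$$v_1+v_3\ge\Psi_{l+1}+\operatorname{tr}K_2'-n_2\ge\Psi_{l+1}+\frac{m_2+\log\det(bK_2')}b-n_2 .$$

It remains to note that $\log\det(K_2/b)+b^{-1}\log\det(bK_2')=\Theta_{l+1}-\Theta_l$. ∎

With a single block, this already shows that the iteration catches up with any competing balancing.

**Theorem 3.4.** *Let $\mathcal A$ be nondegenerate and $0<\varepsilon\le1$. Suppose that some row normalized tuple $P^{-1}\mathcal AQ$ has a column Gram matrix with spectrum in $[\alpha,\beta]$, where $\alpha>0$. Let $\kappa$ be the spectral condition number of $Q$. Then the spectrum of $G_k$ lies in $[e^{-\varepsilon}\alpha,e^\varepsilon\beta]$ whenever*

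$$k\ge C\varepsilon^{-1}\log(\kappa N/\varepsilon)\log^2(N/\varepsilon).$$

*Proof.* We may assume $\alpha\ge1/N$ and $\beta\le N$, since otherwise the corresponding bound holds for all $k\ge1$. Normalize $Y=QQ^*$ so that $I\preceq Y\preceq\kappa^2I$. The matrices $Y_l=T^l(Y)$ satisfy

$$X_l\preceq Y_l\preceq\kappa^2X_l,\qquad Y_l/\beta\preceq T(Y_l)\preceq Y_l/\alpha.$$

Put $a=\alpha e^{-3\varepsilon}$ and $\mathcal J_l(b)=\int_a^bE_l(x)x^{-2}dx$ for $a<b\le\alpha e^{-\varepsilon}$. Sum Proposition 3.3 over $\tau$ steps, with blocks 1 and 2 empty, and apply Lemma 3.1 with $Y_0=Q_l^{-1}Y_lQ_l^{-*}$. This gives

$$\tau\mathcal J_{l+\tau}(b)\le w_b^+(\mathcal A_l)\le\rho\,\frac{E_l(b)}b=\rho\,\frac{d\mathcal J_l}{d\log b},\qquad\rho=O\big(\log(\kappa N/\varepsilon)\big).$$

Let $r=\lceil\log_2(7N/\varepsilon)\rceil$ and $\tau=\lceil2\rho r/\varepsilon\rceil$. Integrating over an interval of length $\varepsilon/r$ in $\log b$, we get $\mathcal J_{l+\tau}(be^{-\varepsilon/r})\le\mathcal J_l(b)/2$. Since $E_0(x)\le nx$, it follows that

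$$\mathcal J_k(ae^\varepsilon)\le2\varepsilon n2^{-r}<\varepsilon^2/3\qquad(k\ge r\tau).$$

An eigenvalue of $G_k$ below $a$ would contribute at least $\varepsilon-1+e^{-\varepsilon}\ge\varepsilon^2/3$. Thus $G_k\succeq\alpha e^{-3\varepsilon}I$.

The same argument applies to the tuples $\mathcal A_l'^{\,*}$, with $Z_l^{-1}$ and $\Phi(Y_l)^{-1}$ in place of $X_l$ and $Y_l$. It gives $H_k\succeq\beta^{-1}e^{-3\varepsilon}I$, and hence $G_{k+1}\preceq\beta e^{3\varepsilon}I$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

## 4. The growth of the balancing transformations

In this section $\mathcal A$ is $\delta$-robust and is written as in Lemma 2.3. We put $L=\log(N/\delta)$.

**Lemma 4.1.** *Let $s=s_1$ and $0<\eta\le1$. There is a matrix $Y$ with*

$$T(Y)\preceq e^\eta s^{-1}Y,\qquad I\preceq Y\preceq e^DI,\qquad D=O(\eta^{-1}L\log N). \tag{4.1}$$

*If all the slopes equal $s$, then every $X\succ0$ satisfies*

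$$\log\det\Phi(X)\ge s\log\det X-2mL. \tag{4.2}$$

*Proof.* In this proof, eigenvalues $\lambda_j$ are listed in decreasing order. Let $\dim U=j$, and let $W$ be spanned by the eigenvectors of $\Phi(\Pi_U)$ with indices at least $\lceil sj\rceil$. Then $m-\dim W<sj\le h(j)$, so $\operatorname{tr}\Pi_W\Phi(\Pi_U)\ge\delta^2$. Taking for $U$ a dominant invariant subspace of $X\succeq0$, we find

$$\lambda_{\lceil sj\rceil}(\Phi(X))\ge e^{-2L}\lambda_j(X). \tag{4.3}$$

For nondecreasing $f$ we have

$$\sum_if(\lambda_i)=\int_0^mf(\lambda_{\lceil x\rceil})\,dx\ge s\sum_{j=1}^nf(\lambda_{\lceil sj\rceil}),$$

provided that $f\ge0$ or $sn=m$. With $f=\log$ this proves (4.2).

Now let $a=se^{-\eta}$ and $F(Y)=\log\det\Phi(Y)-a\log\det Y$. Let $Y\succeq I$ have eigenvalues $e^{y_j}$. For $u\ge0$, let $Y_u=\min(Y,e^u)$ be its spectral truncation. Since $\Phi(Y_u)\preceq e^uI$, the same summation and (4.3) give

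$$\log\frac{\det\Phi(Y)}{\det\Phi(Y_u)}\ge\log\det\big(I+e^{-u}\Phi(Y-Y_u)\big)\ge s\sum_{y_j>u}(y_j-u-2L).$$

As $s-a\ge s\eta/2$, we obtain

$$F(Y)-F(Y_u)\ge s\sum_{y_j>u}\big(\eta(y_j-u)/2-2L\big).$$

The case $u=0$ shows that $F$ has a minimizer $Y$ on $\{Y\succeq I\}$. For this $Y$ the last sum is nonpositive for every $u\ge0$. So the number of $y_j$ above $u+8L/\eta$ is at most half the number above $u$, which gives the bound on $D$. The derivative of $F$ at $Y$ is nonnegative in every positive semidefinite direction, which says that $T(Y)^{-1}\succeq aY^{-1}$. ∎

Let $\Sigma=\operatorname{diag}(s_1,\dots,s_n)$. Let $\Sigma'$ be the $m\times m$ diagonal matrix that assigns to each row the slope of its block.

**Lemma 4.2.** *For $0<\eta\le1$, the distances $d(X_k,\Sigma^{-k})$ and $d(Z_k,\Sigma'^{-k})$ are at most*

$$\eta k+C\eta^{-1}L\log N. \tag{4.4}$$

*For every segment, the same bound holds for the matrices (3.1) and the corresponding blocks of $\Sigma^{-k}$ and $\Sigma'^{-k}$.*

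*Proof.* Consider a trailing segment, with maps $\Phi_q,T_q$ and smallest slope $s$. Denote the corresponding trailing principal submatrices by a subscript $q$. Triangularity gives

$$\Phi(X)_q=\Phi_q(X_q),\qquad\Phi^*(0\oplus W)=0\oplus\Phi_q^*(W).$$

For positive definite matrices, $M_q\preceq W$ is equivalent to $M^{-1}\succeq0\oplus W^{-1}$. Using this twice gives $T(X)_q\preceq T_q(X_q)$. By (4.1) for the segment, $(X_k)_q\preceq e^{D+\eta k}s^{-k}I$. The same bound holds for $(Z_k)_q$, because $\Phi_q(I)\preceq I$.

A positive definite matrix is at most $N$ times its block diagonal part. Therefore

$$X_k\preceq Ne^{D+\eta k}\Sigma^{-k},\qquad Z_k\preceq Ne^{D+\eta k}\Sigma'^{-k}.$$

The sequence $Z_k^{-1}$ is an orbit of the map $T$ of $\mathcal A^*$, starting at $Z_0^{-1}\preceq\delta^{-2}I$, and $X_{k+1}^{-1}=\Phi^*(Z_k^{-1})$. The same argument for $\mathcal A^*$ thus gives the lower bounds, with an additional factor of at most $N\delta^{-2}$.

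Finally, $X_k^{(c)}$ is obtained from $X_k$ by taking a trailing principal submatrix, inverting it, taking a leading principal submatrix and inverting again. This operation is homogeneous and order preserving. The same applies to $Z_k^{(c)}$. ∎

## 5. Balancing arbitrary tuples

**Theorem 5.1.** *Let $\mathcal A$ be a nondegenerate tuple of $m\times n$ matrices, with slopes $s_1\le\dots\le s_n$. Let $\delta=\delta(\mathcal A)$, $N=m+n$ and $0<\varepsilon\le1$. If*

$$k\ge C\varepsilon^{-2}\log(N/\delta)\log^5(N/\varepsilon),$$

*then the sorted eigenvalues of $G_k$ satisfy $e^{-\varepsilon}s_i\le\mu_i^{(k)}\le e^\varepsilon s_i$ for every $i$.*

*Proof.* Normalize $\|\mathcal A\|_F=1$. It suffices to obtain the factors $e^{\pm O(\varepsilon)}$ for small $\varepsilon$. Put $\ell=\log(N/\varepsilon)$ and assume $k\ge C_0L\ell^5/\varepsilon^2$. The constant $C_0$ is chosen last, and no other constant depends on it.

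Let $\eta=\sqrt{L\ell/k}\le\varepsilon/2$. Choose $\rho=O(\sqrt{kL\ell})$ that bounds $\ell$, the number $D$ in (4.1), and the quantity (4.4) at all steps up to $k+1$.

Fix $\sigma\in[1/(2N),2N]$ and split $\mathcal A$ into three segments. Segment 2 contains the slopes in $[\sigma e^{-3\varepsilon},\sigma e^{3\varepsilon}]$, segment 1 the smaller ones and segment 3 the larger ones. For $0<u\le2\varepsilon$ put

$$a=\sigma e^{-u},\qquad b=\sigma e^u,\qquad\mathcal J_l(u)=\int_a^b\Delta_l(x)\frac{dx}{x^2}.$$

Then $\mathcal J_l'(u)=\Delta_l(a)/a+\Delta_l(b)/b$. If $x\in[a,b]$ and $(n',m')$ is either of the two vertices that separate the segments, then

$$E_l(x)-(xn'-m')\le\Delta_l(x)+O(\varepsilon xn_2). \tag{5.1}$$

We bound the terms of Proposition 3.3 one at a time.

*Step 1: the outer segments.* The tuple $\mathcal A_l^{(3)}$ is row normalized. Let $T_3$ be the map of $\mathcal A^{(3)}$, and let $Y$ be given by (4.1) for this segment. Then $Y_l=T_3^l(Y)$ satisfies $T_3(Y_l)\preceq Y_l/a'$ with $a'=\sigma e^{5\varepsilon/2}$.

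We have $d(Y_l,T_3^l(I))\le\rho$. By Lemma 4.2, applied to $\mathcal A^{(3)}$ and to $\mathcal A$, both $T_3^l(I)$ and $X_l^{(3)}$ are within distance $\rho$ of the third block of $\Sigma^{-l}$. Thus $d(Y_l,X_l^{(3)})\le3\rho$. Since $a'-b\ge\varepsilon/(4N)$, Lemmas 3.1 and 2.4 and (5.1) give

$$w_b^+(\mathcal A_l^{(3)})=O(\rho)\big(\Delta_l(b)/b+\varepsilon n_2\big).$$

For segment 1 we use the row normalized tuple $\mathcal A_l'^{\,*}$. With the blocks in reverse order, its trailing block is $\mathcal A_l'^{(1)*}$. At $x=1/a$, the right side of Lemma 2.4 equals

$$a^{-1}\big(\operatorname{tr}(aH_l-I)_+-an_1+m_1\big).$$

By Lemma 2.1 and (5.1), this is at most $\Delta_l(a)/a+O(\varepsilon n_2)$. The preceding argument, applied to $\mathcal A^{(1)*}$ with $(Z_l^{(1)})^{-1}$ in place of $X_l^{(3)}$, bounds $v_1$ by $O(\rho)$ times this quantity.

The same quantity bounds $\operatorname{tr}K_1'-n_1$. Indeed, $\operatorname{tr}K_1'$ is at most the trace of the leading block of $H_l$, which is $n_1$ plus the squared norm of the off-diagonal part in Lemma 2.4. By (3.3) and (2.4), we conclude that

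$$\Psi_{l+1}=O(\rho)\big(\mathcal J_l'(u)+\varepsilon n_2\big). \tag{5.2}$$

*Step 2: a lower bound for $\Theta_l$.* Let

$$\gamma=\sum_i(s_i/b-1)\log(s_i/b)=O(\varepsilon^2n_2),$$

where the sum runs over the slopes of segment 2. Consider one diagonal block $j$ of this segment, with slope $s$ and $p$ rows. The corresponding block of $\mathcal A_l$ has row Gram matrix at most $I$, so $\Phi_j(X_l^{(j)})\preceq Z_l^{(j)}$. By (4.2),

$$\log\det(b^lZ_l^{(j)})\ge s\log\det(b^lX_l^{(j)})-2pL.$$

The determinants in $\Theta_l$ are products over these blocks. Using Lemma 4.2 and $s/b-1=O(\varepsilon)$, we get

$$\Theta_l\ge-l\gamma-O(\varepsilon\rho+L)n_2. \tag{5.3}$$

*Step 3: an upper bound for $\Theta_l$.* Assume $n_2\ge1$, since otherwise $\Theta_l=0$. Let $G,H$ be the Gram matrices of $\mathcal A_l^{(2)}$. Let $P,Q$ be its factors, and let $\Sigma_2,\Sigma_2'$ be the middle blocks of $\Sigma,\Sigma'$. Put

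$$Y=Q^{-1}\Sigma_2^{-l}Q^{-*},\qquad W=P^{-1}\Sigma_2'^{-l}P^{-*}.$$

By Lemma 4.2, $\log Y$ and $\log W$ have spectral norm at most $\rho$. For the tuple $\mathcal A_l^{(2)}$, the left side of (2.1) is

$$\big\|\Sigma_2'^{\,l/2}\mathcal A^{(2)}\Sigma_2^{-l/2}\big\|_F^2\le1\le m_2,$$

because $\mathcal A^{(2)}$ is block upper triangular with increasing slopes. Therefore

$$b(\Theta_l+l\gamma)=b\operatorname{tr}\log Y-\operatorname{tr}\log W\le m_2+\rho\big(\|bI-G\|_1+\|I-H\|_1\big).$$

The number $\|I-H\|_1$ is the squared norm of the $(2,3)$ block of $\mathcal A_l$. It is bounded by Lemma 2.4 at the second vertex. The matrix $G$ is a principal submatrix of the column Gram matrix of segments 2 and 3 taken together. So $\operatorname{tr}(bI-G)_+$ is bounded by Lemma 2.4 at the first vertex. Finally,

$$\|bI-G\|_1\le2\operatorname{tr}(bI-G)_++m_2-bn_2,\qquad m_2-bn_2=O(\varepsilon bn_2).$$

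By (5.1),

$$\Theta_l\le-l\gamma+O(n_2)+O(\rho)\big(\Delta_l(b)/b+\varepsilon n_2\big). \tag{5.4}$$

*Step 4: shrinking the window.* The integral in Proposition 3.3 is at least $\mathcal J_l(u)$. Sum the proposition over the steps $l+1,\dots,l+\tau$, where $l+\tau\le k$. By (2.4) and (5.2)–(5.4),

$$\tau\mathcal J_{l+\tau}(u)\le C\rho\,\mathcal J_l'(u)+C(\tau\varepsilon^2+\varepsilon\rho+L)n_2 .$$

Take $r=\lceil\log_2(4N/\varepsilon)\rceil$ and $\tau=\lfloor k/r\rfloor$. For large $C_0$ we have $C\rho r/(\tau\varepsilon)\le1/2$ and $\varepsilon\rho+L\le\tau\varepsilon^2$. Integration over an interval of length $\varepsilon/r$ gives

$$\mathcal J_{l+\tau}(u-\varepsilon/r)\le\tfrac12\mathcal J_l(u)+O(\varepsilon^2n_2).$$

Start from $\mathcal J_0(2\varepsilon)\le4\varepsilon n$ and iterate $r$ times. For an absolute constant $C_1$,

$$\mathcal J_k(\varepsilon)\le C_1\varepsilon^2(1+n_2). \tag{5.5}$$

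*Step 5: individual eigenvalues.* Write $\mu_j=\mu_j^{(k)}$. Except at finitely many points,

$$\Delta_k'(x)=\#\{j:\mu_j<x\}-\#\{j:s_j<x\}.$$

Put $C_2=8+2C_1$ and assume $C_2\varepsilon\le1$.

Suppose that $\mu_i<s_ie^{-C_2\varepsilon}$, and choose $\sigma=s_ie^{-4\varepsilon}$. The $n_2$ middle slopes lie in $[s_ie^{-7\varepsilon},s_i)$. Hence $\Delta_k'\ge1$ on $(\mu_i,s_i)$, and $\Delta_k'\ge1+n_2$ on $(\mu_i,s_ie^{-7\varepsilon})$. Since $\Delta_k(\mu_i)\ge0$,

$$\Delta_k(x)\ge\tfrac13(C_2-7)\,\varepsilon x\,(1+n_2)\qquad\text{for }\sigma e^{-\varepsilon}\le x\le\sigma e^\varepsilon . \tag{5.6}$$

This contradicts (5.5).

Suppose instead that $\mu_i>s_ie^{C_2\varepsilon}$, and choose $\sigma=s_ie^{4\varepsilon}$. Now $\Delta_k'\le-1$ on $(s_i,\mu_i)$, and $\Delta_k'\le-1-n_2$ on $(s_ie^{7\varepsilon},\mu_i)$. Integrating backwards from $\mu_i$ gives (5.6) again. ∎

## 6. Pencils, diagonal scalings and examples

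### 6.1. The minimal indices

The tuple $(A,B)$ is nondegenerate exactly when $\lambda B-A$ has no zero minimal index. Such indices can be removed beforehand by deflating the common null spaces.

**Corollary 6.1.** *Let $\lambda B-A$ have no zero minimal index. The limits $s_i$ in Theorem 5.1 are:*

- *$p/(p+1)$, repeated $p+1$ times, for each right minimal index $p$;*
- *$1$, repeated as many times as the order of the regular part;*
- *$(p+1)/p$, repeated $p$ times, for each left minimal index $p$.*

*All minimal indices not exceeding $q$ can be read from the spectrum of $G_k$ once $k\ge Cq^4\log(N/\delta)\log^5(Nq)$. If the pencil is regular, then $\delta$ is its relative Frobenius distance to the singular pencils, and Theorem 5.1 gives $\|\log G_k\|_2\le\varepsilon$.*

*Proof.* The relation between slopes and Kronecker blocks is known (see [17]), and we recall why it holds. A regular pencil satisfies $\dim\mathcal AU\ge\dim U$ for all $U$. A right singular block of size $p\times(p+1)$ satisfies this for all proper subspaces $U$, because its null vector $(1,\lambda,\dots,\lambda^p)^T$ lies outside $U$ for some $\lambda$. The polygons of these blocks are therefore straight lines, and so are those of their adjoints.

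Order the Kronecker blocks by slope, and intersect $U$ with the resulting flag. If the successive quotients have dimensions $d_c$, then $\dim\mathcal AU\ge\sum_cs_cd_c$. This gives the stated polygon.

For $p\le q$, the logarithm of $p/(p+1)$ differs from that of every other possible slope by at least $(q+1)^{-2}$. The same holds for $(p+1)/p$. So it suffices to take $\varepsilon=(q+1)^{-2}/3$. Finally, the Kronecker form shows that a square pencil is singular exactly when $\dim\mathcal AU<\dim U$ for some $U$ (see also [3]). ∎

### 6.2. Diagonal scalings

Let $M$ be a nonnegative matrix with no zero row or column, and let $\nu$ be its smallest positive entry divided by the sum of its entries. For the tuple $\mathcal A_M=(\sqrt{m_{ij}}\,e_ie_j^T)_{i,j}$, Algorithm 1 is the Sinkhorn–Knopp algorithm, and the eigenvalues of $G_k$ are the column sums. The polygon of $\mathcal A_M$ is determined by coordinate subspaces, and hence by the zero pattern. We denote its slopes by $s_i^M$.

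The method of [6] applies this algorithm to $m_{ij}=|a_{ij}|^2+|b_{ij}|^2$. Its criterion `tol` $=1$ stops the iteration when, in both half steps, the largest of the sums being normalized is less than twice the smallest.

**Corollary 6.2.** *Without regularization, the criterion* `tol` *$=1$ is eventually met if and only if $s_n^M<2s_1^M$. If the pencil is regular, or if all its minimal indices are at least $3$, it is met within $O(\log(N/\nu)\log^5N)$ steps.*

*Proof.* A projector of rank $j$ in $\mathbb C^n$ has at least $j$ diagonal entries that are at least $1/n$. Also,

$$\|\Pi_W\mathcal A_M\Pi_U\|_F^2=\sum_{i,j}m_{ij}(\Pi_W)_{ii}(\Pi_U)_{jj}.$$

For a pair $U,W$ as in (2.3), these large diagonal entries index a submatrix of $M$ that cannot be zero. Hence $\delta(\mathcal A_M)^2\ge\nu/(mn)$.

By (2.4), applied to $\mathcal A_M$ and its adjoint, the ratio of extreme sums after any normalization is at least $s_n^M/s_1^M$. By Theorem 5.1, it converges to this number.

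A zero block of $M$ is a zero block of the pencil. So the polygon of $M$ lies on or above that of the pencil, with the same endpoints. Under the last hypothesis, Corollary 6.1 gives $s_1^M\ge3/4$ and $s_n^M\le4/3$. Since $16/9<2$, a fixed $\varepsilon$ suffices. ∎

**Example 6.3.** The matrix $\begin{bmatrix}1&1&1\\0&0&1\end{bmatrix}$ has slopes $\frac12,\frac12,1$. It lies exactly on the threshold, and the criterion is never met, as was observed numerically in [6].

### 6.3. A lower bound

**Proposition 6.4.** *Let $\varepsilon$ be sufficiently small, $n=\lfloor1/(2\varepsilon)\rfloor$ and $0<\theta\le1/n$. Let $J$ be the $n\times n$ upper shift. For the regular pencil $\lambda J-\theta I$, the inequality $\mu_1^{(k)}\ge e^{-\varepsilon}$ implies*

$$k\ge\frac{\log(1/\delta)}{C\varepsilon^2\log(1/\varepsilon)} .$$

*Proof.* The absolute distance to singularity is $\theta$. So $L$, $\log(1/\delta)$ and $\log(1/\theta)$ agree up to constant factors.

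The matrix $X_k=\operatorname{diag}(x_j)$ is diagonal, and so is $G_k$. For $j<n$, the first $j$ diagonal entries of $G_k$ add up to

$$j-\frac{x_{j+1}}{\theta^2x_j+x_{j+1}}.$$

If $\mu_1^{(k)}\ge e^{-\varepsilon}$, this sum is at least $j-1/2$, and so $x_{j+1}\le\theta^2x_j$. Thus $d(X_k,I)\ge(n-1)\log(1/\theta)$.

In (4.4) take $\eta=C'n^{-1}\log n$, with $C'$ so large that the second term is at most half of this lower bound. Then $\eta k\ge\frac12(n-1)\log(1/\theta)$. ∎

## 7. Concluding remarks

For every nondegenerate tuple, the operator Sinkhorn iteration approximates all the slopes to a fixed relative accuracy in a number of steps that is polylogarithmic in the dimension and linear in $\log(1/\delta)$. By Proposition 6.4, the factor $\varepsilon^{-2}\log(1/\delta)$ is needed, up to a logarithm, already for regular pencils. We do not know the best power of $\log(N/\varepsilon)$.

All the results assume exact arithmetic. Transformations that are not diagonal introduce rounding errors, and a small perturbation may change the slopes of a singular pencil. A floating point method based on Corollary 6.1 would therefore need its own error analysis and stopping rule.

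## Appendix A: Proof of Lemma 2.3

(a) The function $f(U)=\dim\mathcal AU$ satisfies

$$f(U\cap U')+f(U+U')\le f(U)+f(U').$$

Each vertex of the polygon is attained by a minimizer of $f(U)-x\dim U$ for a suitable $x$. Let $U,U'$ be minimizers for $x<x'$, and put $j=\dim U-\dim(U\cap U')$. Then

$$f(U\cap U')\ge f(U)-xj,\qquad f(U+U')\ge f(U')+x'j.$$

Hence $j=0$, that is, $U\subseteq U'$. Choose orthonormal bases adapted to the flag of these subspaces and to the flag of their images.

(b) Let a segment $\mathcal B$ have $p$ rows and start at the vertex $(n',m')$. Put $h_{\mathcal B}(x)=h(n'+x)-m'$, and suppose that $p-\dim W<h_{\mathcal B}(\dim U)$. Enlarge $U$ by all the columns before the segment, and $W$ by all the rows after it. The enlarged pair is admissible in (2.3), and by triangularity the norm of the compression is unchanged. Thus $\|\Pi_W\mathcal B\Pi_U\|_F\ge\delta$.

Taking one of $U,W$ to be a line and the other the whole space gives $G(\mathcal B),H(\mathcal B)\succeq\delta^2I$. The same inequality shows that the polygon of $\mathcal B$ is at least $h_{\mathcal B}$. Equality holds because the vertices are attained.

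(c) The curve $w=m-h(u)$ is the upper boundary of the convex hull of the pairs $(\dim U,\dim W)$ with $\Pi_W\mathcal A\Pi_U=0$. The minimum in (2.3) is taken over the pairs strictly above this curve. Passing to $\mathcal A^*$ exchanges the two coordinates. The bounds on the Gram matrices follow from (b) and $\|\mathcal A\|_F\le1$. ∎
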